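\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Lower Bounds on the Phase Transition Gap of Relaxed ONE-L1 With Slowly Growing Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The relaxed orthonormal expansion $\ell_1$ algorithm (rONE-L1) of Yang, Zhang, Deng and Lu multiplies its penalty parameter by a fixed factor $r>1$ in every iteration. It converges exponentially, and in simulations with $r$ near $1$ its phase transition matches that of basis pursuit. We prove that the match is not exact for uniformly random matrices with orthonormal rows, in the limit of large dimension, with the default initialization and any fixed, sufficiently small $\eta=r-1$. For a class of amplitude distributions that includes the Gaussian, rONE-L1 fails with high probability in a strip of width $\eta^5/\ln^5(1/\eta)$ below the Donoho--Tanner curve. For amplitudes bounded away from zero it fails in a strip of width $\eta/\ln^5(1/\eta)$, where its root mean squared error exceeds $1/\ln^5(1/\eta)$. The second width is optimal up to the logarithmic factor. The proofs show that a successful run would produce an approximate dual certificate with fewer matrix-vector products than any algorithm needs.
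\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrange multiplier, Compressed sensing, Dual certificate, Lower bound, Phase transition.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} noiseless compressed sensing, a signal $x^o\in\mathbb R^N$ with $k$ nonzero entries is to be recovered from $b=Ax^o$, where $A\in\mathbb R^{n\times N}$ and $n<N$. The usual benchmark is basis pursuit,
\[
(\text{BP})\quad \min_x\|x\|_1,\ \text{ subject to } Ax=b.
\]
Let $n/N\to\delta$ and $k/n\to\rho$, and let the null space of $A$ be uniformly distributed. With high probability (BP) then recovers $x^o$ if $\rho<\rho_T(\delta)$ and fails if $\rho>\rho_T(\delta)$, where $\rho_T$ is the Donoho--Tanner curve \cite{DT,Stojnic,ALMT}. Fast algorithms need not reach this curve. For instance, tuned iterative soft thresholding is observed to fall short of it \cite{MD}.

For matrices with $AA'=I$, where $'$ is the transpose, Yang, Zhang, Deng and Lu \cite{YZDL} proposed rONE-L1. It is an alternating augmented Lagrange multiplier method, implemented with penalties $\mu_t=r^t\mu_0$. After the orthonormal expansion is eliminated, their Algorithm 2 starts from $x_0=v_0=0$ and reads
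\begin{equation}\label{alg}
x_t=S_{\lambda_t}\big(x_{t-1}+A'(b-Ax_{t-1})+\lambda_tv_{t-1}\big),\qquad
v_t=v_{t-1}+\lambda_t^{-1}A'(b-Ax_t).
\end{equation}
Here $S_\lambda$ is soft thresholding at level $\lambda$, and $\lambda_t=1/\mu_{t-1}=\lambda_1r^{1-t}$. They prove that $x_t$ converges exponentially to a feasible point $x^f$. In their simulations, with $N$ about $1000$ and $r=\min(1+0.04\delta,1.02)$, the observed phase transition agrees with $\rho_T$. This suggests that a small enough fixed $r>1$ gives exponential convergence at no cost in the sparsity-undersampling tradeoff.

The earlier work known to us does not decide this question. For the corresponding method in robust principal component analysis, Lin, Chen and Ma \cite{LCM} prove convergence to an optimum for nondecreasing penalties with $\sum_t\mu_t^{-1}=\infty$, and show that it can fail when the sum is finite. That is the closest negative result, but it does not locate failures in a random ensemble. Demanet and Zhang \cite{DZ} determine the eventual linear rate of Douglas--Rachford splitting for (BP) with a fixed parameter. Sharpness of the objective gives sufficient conditions for linear convergence under geometric step sizes \cite{Goffin} and under restarts \cite{RBA,AHLL}, and \cite{RBA} relates sharpness to the recovery threshold. Poor sharpness alone does not imply failure, because a particular trajectory may avoid the direction in which the objective is nearly flat.

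This correspondence proves that rONE-L1 does not avoid it. Let $A$ be uniformly random with orthonormal rows, let $\lambda_1$ be comparable to the root mean square of $x^o$, as the default of \cite{YZDL} is, and let $\eta=r-1$ be fixed and sufficiently small. Theorem \ref{thm1} shows that, for Gaussian amplitudes and many others, the algorithm fails when $0<\rho_T-\rho\le\eta^5/\ln^5(1/\eta)$. Theorem \ref{thm2} shows that, for amplitudes bounded away from zero, it fails when $0<\rho_T-\rho\le\eta/\ln^5(1/\eta)$. A short sharpness argument shows that the latter width cannot be raised beyond a constant multiple of $\eta$.

Both lower bounds are proved by contradiction. Near the curve, (BP) has essentially one nearly flat direction. An iterate that lies far along it cannot return, because the thresholds are summable. If the iterates never move along it, the multipliers $v_t$ approach a dual certificate very quickly. However, we show that near the curve no algorithm comes closer than order $T^{-4}$ to a certificate with $T$ multiplications by $A'A$, even if it knows $x^o$.

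Section \ref{sec2} describes the model and proves three lemmas. Section \ref{sec3} derives the bounds on the tradeoff, and Section \ref{sec4} concludes.

\section{Analysis of the rONE-L1 Iteration}\label{sec2}

\subsection{Preliminary: Random Subspaces}

From now on, inner products and norms on $\mathbb R^N$ are normalized:
\[
\ip{x,y}=\frac1N\sum_ix_iy_i,\qquad \|x\|^2=\ip{x,x},\qquad \|x\|_1=\frac1N\sum_i|x_i|.
\]
We keep $\|x\|_\infty=\max_i|x_i|$ and write $s^+=\max(s,0)$. The matrix $A$ consists of $n$ rows of a Haar orthogonal matrix, with $n/N\to\delta\in(0,1)$. Equivalently, it is a Gaussian matrix whose rows have been orthonormalized. Put $P=A'A$ and $Q=I-P$.

The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, all other parameters being fixed. Limits of random quantities, and terms $o(1)$, are understood in probability. We use two known facts, in which $Z$ is a standard Gaussian vector.

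\emph{Fact 1 (Gordon \cite{Gordon}).} Let $U=U_N$ be a deterministic closed set of unit vectors with $\sup_{e\in U}\ip{Z,e}\le\omega+o(1)$. Then
\[
2\inf_{e\in U}\|Pe\|\ge\sqrt\delta-\omega-o(1),\qquad
2\inf_{e\in U}\|Qe\|\ge\sqrt{1-\delta}-\omega-o(1).
\]
Indeed, for an $n\times N$ standard Gaussian matrix $\Gamma$, Gordon's inequality and Gaussian concentration bound the Euclidean length of $\Gamma e/N$ below by $\sqrt\delta-\omega-o(1)$ on $U$. We may take $P$ to project onto the row space of $\Gamma$, and the operator norm of $\Gamma$ is at most $2\sqrt N$ w.h.p. The case of $Q$ is the same.

\emph{Fact 2 (\cite[Theorem I]{ALMT}).} Let $\mathcal K=\mathcal K_N$ be a deterministic closed convex cone with projection $\Pi_{\mathcal K}$. If $\liminf\E\|\Pi_{\mathcal K}Z\|^2>\delta$, then w.h.p.\ $\mathcal K$ contains a nonzero vector of $\ker A$.

\subsection{Problem Description}

The signal $x^o$ is independent of $A$ and has a support $K$ of size $k$, where $k/n\to\rho\in[\rho_T/2,\rho_T)$. Throughout, we assume the following for some constant $B\ge1$.
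\begin{itemize}
\item[(A1)] The nonzero entries are i.i.d.\ with a law $\nu$ such that $\int x^2d\nu\le B^2$ and $\nu([-s,s])\le Bs$ for all $s>0$.
\item[(A2)] The threshold $\lambda_1$ is a measurable function of $A'b$, and $1/B\le\lambda_1\le B$ w.h.p.
\end{itemize}
Gaussian and $\pm1$ entries satisfy (A1). The default $\lambda_1$ satisfies (A2), by Remark \ref{remdefault} below. Note that $\|x^o\|\le B$ w.h.p. We condition on $x^o$.

The letters $c,C$, with or without subscripts, denote positive constants depending only on $\delta$ and $B$. Their values may change from one occurrence to the next. Put
\[
\eta=r-1\in(0,1),\qquad L=\ln(1/\eta).
\]
``Small $\eta$'' means that $\eta$ is below such a constant.

Let $\sigma=\operatorname{sgn}(x^o)$. The subdifferential of the $\ell_1$ norm at $x^o$ and its support function are
\[
\cC=\{g:\ g_K=\sigma_K,\ \|g\|_\infty\le1\},\qquad
f(e)=\max_{g\in\cC}\ip{g,e}=\ip{\sigma,e}+\|e_{K^c}\|_1,
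\]
where $e_{K^c}$ is $e$ with its entries in $K$ set to zero. The function $f$ is sublinear and $1$-Lipschitz. A dual certificate is a vector $g\in\cC$ with $Qg=0$.

Let $p=\delta\rho$, let $\xi$ be a standard normal variable, and put
\[
\kappa=\min_{\tau\ge0}\Big\{p(1+\tau^2)+(1-p)\E\big[((|\xi|-\tau)^+)^2\big]\Big\},\qquad
\varepsilon=\delta-\kappa.
\]
The curve $\rho=\rho_T$ is given by $\kappa=\delta$ \cite{Stojnic,ALMT}. Henceforth $\tau$ is the minimizer. It solves $p\tau=(1-p)\E(|\xi|-\tau)^+$, so $c\le\tau\le C$. Since $d\kappa/dp\in[\tau^2,1+\tau^2]$,
\begin{equation}\label{eps}
c(\rho_T-\rho)\le\varepsilon\le C(\rho_T-\rho).
\end{equation}

Let $\chi$ denote clipping to $[-\tau,\tau]$. Split $Z=G+H$, where $G_i=\tau\sigma_i$ on $K$ and $G_i=\chi(Z_i)$ off $K$. Then $G\in\tau\cC$ and $\ip{G,H}=\tau f(H)$. The law of large numbers and the equation for $\tau$ give
\begin{equation}\label{GH}
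f(H)\to0,\qquad \|H\|^2\to\kappa,\qquad \|G\|^2\to1-\kappa,\qquad
\ip{\sigma,G}\to p\tau,\qquad \ip{\sigma,H}\to-p\tau.
\end{equation}
Hence $\ip{Z,G}\to1-\kappa$. Computing this limit by Gaussian integration by parts yields
\begin{equation}\label{pi}
\pi_\tau:=\Pr(|\xi|<\tau)=\frac{1-\kappa}{1-p}\ge1-\delta+c.
\end{equation}

\subsection{Geometry Near the Phase Transition}

The first lemma applies Gordon's inequality to sets on which a Lipschitz statistic is atypical. This device is familiar from work on the Lasso, e.g., \cite{MM}.

\begin{lem}\label{geo}
Fix $M\ge1$. The following hold w.h.p.
\begin{itemize}
\item[(a)] The signal $x^o$ is the unique solution of (BP), and there is a dual certificate $g^*$ with $\|g^*_{K^c}\|_\infty\le1-c\varepsilon$. Moreover, $\|e\|\le C(\|e_{K^c}\|_1+\|Pe\|)$ for all $e$.
\item[(b)] For all $e$ and all $s\ge\|e\|$,
\[
\|S_{Ms}(e)\|^2\le Cs\big(\|Pe\|+f(e)^+\big)+Cs^2\exp(-cM^2).
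\]
\item[(c)] Every $g\in\cC$ satisfies $\|g-g^*\|^4\le C(\|Qg\|+\varepsilon)$.
\item[(d)] If $\varepsilon\le c$, there is a unit vector $h\in\ker A$ with $f(h)\le C\varepsilon$ such that, for all $e$,
\[
\|e\|\le C\big(\ip{e,h}^++\|Pe\|+f(e)^+\big).
\]
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $F$ be $1$-Lipschitz, with $F(0)=0$ and $F(H/\sqrt\kappa)\to m$. Uniformly over unit vectors $e$,
\[
\ip{Z,e}\le\ip{H,e}+\tau f(e)
=\sqrt\kappa\Big(1-\tfrac12\|e-H/\sqrt\kappa\|^2\Big)+\tau f(e)+o(1).
\]
Thus Fact 1 applies to the unit vectors with $f(e)\le\alpha$ and $|F(e)-m|\ge\beta$, with $\omega=\sqrt\kappa(1-\beta^2/2)+\tau\alpha$. Let $(\alpha,\beta)$ range over a finite grid in $[-1,1]\times[0,2]$ of mesh $c\varepsilon$. Since $\sqrt\delta-\sqrt\kappa\ge\varepsilon/2$, w.h.p.\ every unit vector satisfies
\begin{equation}\label{loc}
\frac\varepsilon4+\frac{\sqrt\kappa}2(F(e)-m)^2\le2\|Pe\|+\tau f(e).
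\end{equation}

(a) By (\ref{loc}) with $F=0$, we have $f(e)\ge c\varepsilon\|e\|$ on $\ker A$, with $c\le1$. This proves uniqueness. It also shows that the sublinear function $\ip{\sigma,e}+(1-c\varepsilon)\|e_{K^c}\|_1$ is nonnegative on $\ker A$. By the Hahn--Banach theorem it dominates a linear functional $\ip{g^*,\cdot}$ that vanishes on $\ker A$, and $g^*$ is the required certificate.

Next, $\|Z-G_{K^c}\|^2\to\kappa-p\tau^2$. Hence $\ip{Z,e}\le\sqrt{\delta-p\tau^2}+\tau\|e_{K^c}\|_1+o(1)$ for unit $e$. By Fact 1, $\|Pe\|\ge c$ for all unit $e$ with $\|e_{K^c}\|_1\le c$. This gives the last assertion.

(b) Take $F(e)=\|S_M(e)\|$, for which $m^2\le C\exp(-cM^2)$. Then (\ref{loc}) and scaling give the claim for $s=\|e\|$. As $s$ increases, the left side decreases and the right side increases.

(c) For $g\in\cC$ we have $c\le\|g\|\le1$ and $\ip{H,g}\le f(H)=o(1)$. So, uniformly over $e=g/\|g\|$,
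\[
\ip{Z,e}\le\sqrt{1-\kappa}\Big(1-\tfrac12\|e-G/\sqrt{1-\kappa}\|^2\Big)+o(1).
\]
Repeat the grid argument for $Q$, with $F(e)=\ip{\sigma,e}$ and $m=p\tau/\sqrt{1-\kappa}$. Since $\ip{\sigma,g}=k/N$, it gives
\[
\Big(\frac{k}{N\|g\|}-m\Big)^2\le C(\|Qg\|+\varepsilon)\qquad\text{for all }g\in\cC.
\]
The norms of $g$, $g^*$ and $(g+g^*)/2$ therefore differ by at most $C(\|Qg\|+\varepsilon)^{1/2}$. The parallelogram identity proves (c).

(d) Let $\mathcal K=\{e:f(e)\le-C_0\varepsilon\ip{\sigma,e}\}$ and $Y=H+\theta G$, where $\theta=2\varepsilon/(1-\kappa)\le1/2$. By (\ref{GH}), $f(Y)\le\theta+o(1)$ and $-\ip{\sigma,Y}\to(1-\theta)p\tau$. So $Y\in\mathcal K$ w.h.p.\ for a suitable $C_0$, and then
\[
\|\Pi_{\mathcal K}Z\|^2\ge\frac{\ip{Z,Y}^2}{\|Y\|^2}
\to\frac{(\kappa+\theta(1-\kappa))^2}{\kappa+\theta^2(1-\kappa)}
\ge\kappa+2\varepsilon>\delta.
\]
Fact 2 provides a unit vector $h\in\mathcal K\cap\ker A$, and $f(h)\le C_0\varepsilon$.

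Now take the linear function $F(e)=-\ip{\sigma,e}$, for which $m=p\tau/\sqrt\kappa\ge c$. By (\ref{loc}),
\[
(F(y)-m\|y\|)^2\le C\|y\|\big(\|Py\|+f(y)^+\big)\qquad\text{for all }y.
\]
Given a unit vector $e$, apply this to $e$, $h$ and $e+h$. Linearity of $F$ gives
\[
\|e+h\|\ge2-C\big(\|Pe\|+f(e)^++\varepsilon\big)^{1/2}.
\]
For $\varepsilon\le c$ it follows that either $\ip{e,h}\ge1/2$ or $\|Pe\|+f(e)^+\ge c$. This proves (d).
\end{IEEEproof}

\subsection{Cost of a Dual Certificate}

The next lemma applies to every deterministic algorithm that accesses $A$ through products with $P$. Its proof begins with the conditioning technique of state evolution \cite{BM,Takeuchi}, which also underlies the lower bounds for first-order estimation in \cite{CMW}.

\begin{lem}\label{query}
Fix $T\ge1$. For $j=1,\dots,T$, let $y_j$ be a measurable function of $x^o,Py_1,\dots,Py_{j-1}$. Then w.h.p.\ every $v\in\operatorname{span}\{Py_1,\dots,Py_T\}$ satisfies
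\[
\dist(v,\cC)+\varepsilon\ge cT^{-4}.
\]
\end{lem}

\begin{IEEEproof}
The space $\mathcal V_j=\operatorname{span}\{y_i,Py_i:i\le j\}$ is invariant under $P$, and the first $j$ products determine $P$ on it. We may therefore assume that $y_j$ is a unit vector orthogonal to $\mathcal V_{j-1}$. Given the past, the restriction of $P$ to $\mathcal V_{j-1}^\perp$ is a uniformly random projection of rank $n-j+1$. Thus
\begin{equation}\label{cond}
Py_j=\delta_jy_j+\sqrt{\delta_j(1-\delta_j)}\,\tilde Z_j,
\end{equation}
where $\delta_j\to\delta$ is a beta variable and $\tilde Z_j$ is uniform among the unit vectors orthogonal to $\mathcal V_{j-1}$ and $y_j$, independently of $\delta_j$.

Realize $\tilde Z_j$ by projecting and normalizing a fresh standard Gaussian vector $Z_j$. Then $\|\tilde Z_j-Z_j\|\to0$. Let $\mathcal F_t$ be generated by $(\delta_j,Z_j)_{j\le t}$. For $0\le t<T$, the space $\mathcal U_t=\mathcal V_t+\mathbb Ry_{t+1}$ is $\mathcal F_t$-measurable.

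The vectors $y_j,\tilde Z_j$ are orthonormal, and the unit vectors in the span of the $Py_j$ are
\[
v_\alpha=\sum_j\alpha_j\big(\sqrt{\delta_j}\,y_j+\sqrt{1-\delta_j}\,\tilde Z_j\big),\qquad \sum_j\alpha_j^2=1.
\]
Fix $\alpha$ and put $s_t^2=\sum_{j>t}\alpha_j^2$, so that $s_0=1$ and $s_T=0$. Split the standard Gaussian vector $Z=\sum_j\alpha_jZ_j$ as $G+H$, as above. Then
\begin{equation}\label{q1}
\ip{Z,v_\alpha}\to\sqrt{1-\delta},\qquad
\dist(v_\alpha,\mathcal U_t)^2\to\delta s_{t+1}^2+(1-\delta)s_t^2.
\end{equation}

Given $\mathcal F_t$, the entries of $\zeta=G-\E[G\mid\mathcal F_t]$ are independent, centered and bounded. The projection of $\zeta$ onto $\mathcal U_t+\mathbb R\,\E[G\mid\mathcal F_t]$ therefore has expected squared norm $O(T/N)$. Hence $\dist(G,\mathcal U_t)\ge\|\zeta\|-o(1)$. Let $\xi_u$ be standard normal and jointly Gaussian with $\xi$, with correlation $u$. The law of large numbers gives
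\[
\|\zeta\|^2\to(1-p)\big(\E\chi(\xi)^2-\E\chi(\xi)\chi(\xi_{1-s_t^2})\big).
\]
Using $\frac{d}{du}\E\chi(\xi)\chi(\xi_u)=\E\chi'(\xi)\chi'(\xi_u)$ and (\ref{pi}), we obtain
\begin{equation}\label{q2}
\dist\Big(\frac{G}{\sqrt{1-\kappa}},\mathcal U_t\Big)^2\ge\phi(s_t)-o(1),\qquad
\phi(s)=\frac1{\pi_\tau}\int_{1-s^2}^1\Pr(|\xi|<\tau,\ |\xi_u|<\tau)\,du.
\end{equation}
The vectors $v_\alpha,Z,G,H$ are w.h.p.\ $2$-Lipschitz functions of $\alpha$, and the limits are continuous in $\alpha$. By a finite net argument, (\ref{GH}), (\ref{q1}) and (\ref{q2}) hold uniformly in $\alpha$.

The probability in (\ref{q2}) is at most $\pi_\tau$. It is at least $\pi_\tau^2$, since its Hermite expansion in $u\ge0$ has nonnegative coefficients. It is also at least $\pi_\tau-C\sqrt{1-u}$, since $\xi+\xi_u$ has a bounded density and is independent of $\xi-\xi_u$. With (\ref{pi}), these bounds give
\begin{equation}\label{q3}
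\phi(s)\le s^2,\qquad \phi(s)-(1-\delta)s^2\ge\delta s^2\max(c,1-Cs).
\end{equation}

Let $R=\dist(v,\cC)$. We may assume $R\le c$, so that $\|v\|\ge c$. Write $v/\|v\|=v_\alpha$. Then
\[
\ip{H,v_\alpha}\le\frac{f(H)+R\|H\|}{\|v\|}\le CR+o(1).
\]
By (\ref{q1}), $\ip{G,v_\alpha}\ge\sqrt{1-\delta}-CR-o(1)$, and hence $\|v_\alpha-G/\sqrt{1-\kappa}\|^2\le C(R+\varepsilon)$. Here and below, the fixed number $\varepsilon>0$ absorbs the terms $o(1)$. Comparing distances to $\mathcal U_t$, we get
\[
\sqrt{\delta s_{t+1}^2+(1-\delta)s_t^2}\ge\sqrt{\phi(s_t)}-\omega,\qquad \omega=C\sqrt{R+\varepsilon}.
\]
By (\ref{q3}), this implies $s_{t+1}^2\ge s_t^2\max(c,1-Cs_t)-2\omega s_t/\delta$. So there are constants $c_1,C_1$ such that
\[
\omega\le c_1s_t^2\quad\Longrightarrow\quad s_{t+1}\ge\frac{s_t}{1+C_1s_t}.
\]
If $\omega\le c_1(1+C_1T)^{-2}$, induction gives $s_t\ge1/(1+C_1t)$ for all $t\le T$. This contradicts $s_T=0$. Hence $\omega\ge cT^{-2}$, which proves the lemma.
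\end{IEEEproof}

\begin{rem}\label{remdefault}
The default $\lambda_1$ in \cite{YZDL} is the $0.99$-quantile of the entries of $|A'b|=|Px^o|$. Chebyshev's inequality gives $\lambda_1\le C\|x^o\|$. By (\ref{cond}), $Px^o$ is within $o(1)$ of $\delta x^o+\sqrt{\delta(1-\delta)}\|x^o\|Z_1$. So w.h.p.\ at least half of its entries exceed $c\|x^o\|$ in modulus. Thus (A2) holds with a constant $B$ depending only on $\delta$ and $\nu$.
\end{rem}

\subsection{Estimates for the Iterates}

Put $e_t=x_t-x^o$ and $q_t=Qe_t$. By (\ref{alg}), for $t\ge1$ there is a subgradient $g_t$ of $\|\cdot\|_1$ at $x_t$ such that $e_t+\lambda_tg_t=q_{t-1}+\lambda_tv_{t-1}$. Set $a_t=Qg_t$ and $w_t=v_t-v_{t-1}$. Applying $P$ and $Q$ gives
\begin{equation}\label{rec}
v_t=Pg_t,\qquad q_t=q_{t-1}-\lambda_ta_t,\qquad Pe_t=-\lambda_tw_t.
\end{equation}
In particular $\|a_t\|,\|v_t\|\le1$. A procedure that knows $x^o$ can reproduce the run by multiplying $x^o,g_1,g_2,\dots$ by $P$. So Lemma \ref{query} applies to all $v_t$ with $t<T$.

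Let $d_t$ equal $\sigma-g_t$ on $K$ and zero elsewhere. Then $g_t+d_t\in\cC$ and $\|d_t\|_\infty\le2$. An entry of $d_t$ is nonzero only if $x_t$ does not have the sign of $x^o$ there. Since $\ip{x_t,g_t-g}\ge0$ for $g\in\cC$,
\begin{equation}\label{mono}
\ip{e_t,g_t-g}\ge\ip{|x^o|,|d_t|}\ge0\quad(g\in\cC),\qquad\text{and hence}\qquad f(e_t)\le\ip{e_t,g_t}.
\end{equation}
With $\lambda_0=r\lambda_1$, define
\begin{gather*}
E_t(v)=\|q_t\|^2+\lambda_t^2\|v_t-v\|^2,\qquad D_t^2=E_t(g^*),\qquad e^f=x^f-x^o,\\
R_t^2=\|a_t\|^2+\|w_t\|^2,\qquad \Delta_t=\lambda_tR_t,\qquad
\gamma_t^2=\|a_t-a_{t-1}\|^2+\|w_t-rw_{t-1}\|^2.
\end{gather*}
Thus $D_t$ is a primal-dual error and $\Delta_t\ge\|Pe_t\|$ is a step length. The first two inequalities below are variable-penalty forms of standard estimates for alternating direction methods \cite{LCM,HY}.

\begin{lem}\label{iter}
Assume that $\|x^o\|\le B$, that $\lambda_1\ge1/B$, and that the conclusions of Lemma \ref{geo} hold. For every $v$ in the range of $P$,
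\begin{align}
E_t(v)+\Delta_t^2+2\lambda_t\ip{e_t,g_t-v}&\le E_{t-1}(v) &&(t\ge1),\label{energy}\\
R_t^2+\gamma_t^2&\le\|a_{t-1}\|^2+r^2\|w_{t-1}\|^2\le r^2R_{t-1}^2 &&(t\ge2).\label{res}
\end{align}
The sequences $D_t$ and $\Delta_t$ are nonincreasing, and $\Delta_t^2\le C\lambda_1^2/t$. If $\varepsilon$ and $\eta$ are small, then also
\begin{align}
\max(\|e_t\|,D_t)&\le\|e^f\|+3\lambda_t/\eta,\label{tail}\\
\ip{e_t,h}&\le\|e^f\|+\sum_{j>t}\lambda_j\big(C\varepsilon+|\ip{d_j,h}|\big),\label{back}\\
\|e_t\|&\le C\big(\ip{e_t,h}^++\|Pe_t\|\big)\qquad(t_*\le t\le\eta^{-3/2}),\label{align}
\end{align}
where the integer $t_*\ge2$ depends only on $\delta$ and $B$.
\end{lem}

\begin{IEEEproof}
By (\ref{rec}),
\[
2\lambda_t\ip{e_t,g_t-v}=2\ip{q_t,q_{t-1}-q_t}+2\lambda_t^2\ip{v_{t-1}-v_t,v_t-v}.
\]
Expanding both products and using $\lambda_t\le\lambda_{t-1}$ gives (\ref{energy}). Monotonicity of the subdifferential says that $\ip{e_t-e_{t-1},g_t-g_{t-1}}\ge0$. By (\ref{rec}), this is
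\[
\ip{a_t,a_t-a_{t-1}}+\ip{w_t,w_t-rw_{t-1}}\le0,
\]
which gives (\ref{res}) and $\Delta_t\le\Delta_{t-1}$. Taking $v=g^*$ in (\ref{energy}) and using (\ref{mono}) gives $D_t^2+\Delta_t^2\le D_{t-1}^2$. Hence $\sum_t\Delta_t^2\le D_0^2\le C\lambda_1^2$, and the bound on $\Delta_t$ follows.

Next, $q_t=e^f+\sum_{j>t}\lambda_ja_j$ and $\sum_{j>t}\lambda_j=\lambda_t/\eta$. This gives (\ref{tail}). It also gives (\ref{back}), because $\ip{a_j,h}=\ip{g_j,h}\le f(h)-\ip{d_j,h}$.

To prove (\ref{align}), we first bound $R_t$. Let $\theta=r^2-1\le3\eta$ and $\Psi_t=R_t^2-\theta\ip{v_{t-1},w_t}$. We have
\[
\ip{v_{t-1},w_t}-\ip{v_{t-2},w_{t-1}}=\|w_{t-1}\|^2+\ip{v_{t-1},w_t-w_{t-1}}.
\]
Together with (\ref{res}), this yields
\[
\Psi_t-\Psi_{t-1}\le-\|w_t-rw_{t-1}\|^2-\theta\ip{v_{t-1},w_t-rw_{t-1}}-\theta\eta\ip{v_{t-1},w_{t-1}}
\le\frac{\theta^2}4+2\theta\eta\le9\eta^2.
\]
Since $|\Psi_t-R_t^2|\le6\eta$, we get $R_t^2\le R_j^2+12\eta+9\eta^2t$ for $1\le j\le t$. For $j\le\min(t,\lceil1/\eta\rceil)$ we have $\lambda_j\ge\lambda_1/3$. The bound on $\sum\Delta_j^2$ shows that one such $j$ has $R_j^2\le C(1/t+\eta)$. Therefore
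\[
R_t^2\le C(1/t+\eta+\eta^2t).
\]
By (\ref{mono}), $f(e_t)\le\|Pe_t\|+R_t\|e_t\|$. Substitute this in Lemma \ref{geo}(d). If $t_*$ is large and $\eta$ is small, the term $R_t\|e_t\|$ is absorbed by the left side for $t_*\le t\le\eta^{-3/2}$. This proves (\ref{align}).
\end{IEEEproof}

\section{Sparsity-Undersampling Tradeoff}\label{sec3}

In each proof below, $\rho$ and $r$ are fixed, and Lemmas \ref{geo} and \ref{query} are used with values of $M$ and $T$ that do not depend on $N$. We work on the event where their conclusions, (A2) and $\|x^o\|\le B$ all hold. Its probability tends to one.

\subsection{Failure for General Amplitudes}

\begin{thm}\label{thm1}
Assume (A1) and (A2). There is $r_0=r_0(\delta,B)>1$ such that, if $1<r<r_0$ and
\[
0<\rho_T-\rho\le\eta^5/L^5,
\]
then w.h.p.\ $x^o$ is the unique solution of (BP), but the limit of rONE-L1 satisfies $\|x^f-x^o\|>\eta^{4B+90}$.
\end{thm}

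\begin{IEEEproof}
Uniqueness is Lemma \ref{geo}(a). Suppose that $\|e^f\|\le\eta^{4B+90}$. Put
\[
t_1=\lceil(2B+42)L/\eta\rceil,\qquad \beta=\eta^4/L^5.
\]
For small $\eta$ we have $1/B\le\lambda_1\le\eta^{-B}$ and $\eta/2\le\ln r\le\eta$. Hence $\lambda_{t_1}\le2\eta^{21}$ and $\lambda_{2t_1}\ge\eta^{4B+85}$. By (\ref{tail}), $\|e_t\|\le\eta^{18}$ for all $t\ge t_1$.

By (A1), w.h.p.\ at most $2B\eta^{12}N$ indices $i\in K$ have $|x_i^o|\le\eta^{12}$. At every other index where $d_t$ is nonzero, $|e_{t,i}|\ge\eta^{12}$. There are at most $\eta^{12}N$ such indices. Consequently
\begin{equation}\label{smalld}
\|d_t\|\le C\eta^6\qquad(t\ge t_1).
\end{equation}
For $t_1\le t\le2t_1$, inequalities (\ref{eps}), (\ref{back}) and (\ref{smalld}) give
\[
\ip{e_t,h}/\lambda_t\le\eta^5+C(\varepsilon+\eta^6)/\eta\le C\beta.
\]
Write $u_t=q_t/\lambda_t$, so that $e_t/\lambda_t=u_t-w_t$. By (\ref{align}),
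\begin{equation}\label{uw}
\|u_t\|\le C(\beta+\|w_t\|)\qquad(t_1\le t\le2t_1).
\end{equation}

We show that (\ref{uw}) forces $R_t$ to contract. Let $t_1<t\le2t_1$, and apply (\ref{mono}) with $g=g_{t-1}+d_{t-1}$. This gives
\[
\|w_t\|^2\le\ip{u_t,a_t-a_{t-1}}-\ip{u_t-w_t,d_{t-1}}\le C(\beta+\|w_t\|)(\gamma_t+\beta).
\]
Hence $\|w_t\|\le C(\gamma_t+\beta)$. The same bound holds for $\|w_{t-1}\|\le\|w_t\|+\gamma_t$. By (\ref{uw}), it then holds for the norm of $a_t=ru_{t-1}-u_t$. Thus $R_t^2\le C_1(\gamma_t^2+\beta^2)$, and (\ref{res}) yields
\[
(1+C_1^{-1})R_t^2\le r^2R_{t-1}^2+\beta^2.
\]
For small $\eta$ it follows that $R_t^2\le(1-c)R_{t-1}^2+\beta^2$. As $R_{t_1}^2\le5$, we get $R_{2t_1}^2\le5(1-c)^{t_1}+C\beta^2\le C\beta^2$. Therefore
\[
\dist(v_{2t_1},\cC)+\varepsilon\le\|a_{2t_1}\|+\|d_{2t_1}\|+\varepsilon\le C\eta^4/L^5.
\]
Lemma \ref{query} with $T=2t_1+1$ bounds the left side below by $c\eta^4/L^4$. This is a contradiction for small $\eta$.
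\end{IEEEproof}

\begin{rem}
The proof uses only $1/B\le\lambda_1\le\eta^{-B}$. So enlarging the initial threshold by a fixed power of $1/\eta$ does not remove the gap.
\end{rem}

\subsection{Failure for Amplitudes Bounded Away From Zero}

In this subsection we assume, in addition to (A1) and (A2), that
\begin{equation}\label{flat}
|x_i^o|\ge1/B\ \text{ for all }i\in K,\qquad 0<\rho_T-\rho\le\eta/L^5.
\end{equation}
Choose $M=C\sqrt L$ so that the factor $\exp(-cM^2)$ in Lemma \ref{geo}(b) is at most $\eta^2$. Put $J=\lceil48\log_2L\rceil$. Summing (\ref{energy}) with $v=g^*$ and using (\ref{mono}) gives
\begin{equation}\label{sumd}
\frac1B\sum_{i>t}\lambda_i\|d_i\|_1\le\sum_{i>t}\lambda_i\ip{e_i,g_i-g^*}\le\frac{D_t^2}2,
\end{equation}
and all terms of these sums are nonnegative.

The next lemma says that the primal error cannot stay much smaller than the primal-dual error. Its proof compares averages of the multipliers over blocks of doubling length.

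\begin{lem}\label{drift}
Assume (\ref{flat}), and let $\eta$ be small. If $t\ge1$ and $L^{-5}\le D_t\le1/M$, then
\[
\max_{t\le i<t+2^{J+1}}\|e_i\|\ge cD_t/J^4.
\]
\end{lem}

\begin{IEEEproof}
Write $s$ for the maximum, $D=D_t$ and $\lambda=\lambda_t\le B$. We may assume $s\le D/4$. Then
\begin{equation}\label{dualbig}
\lambda\|v_t-g^*\|\ge3D/4,\qquad\text{and so}\qquad\lambda\ge D/4.
\end{equation}
Since $\eta2^J\to0$ as $\eta\to0$, all indices in the maximum satisfy $\lambda/2\le\lambda_i\le\lambda$ and $\lambda^2-\lambda_i^2\le C\eta2^J$.

For $0\le j\le J$, let $I_j=\{i:2^j\le i-t<2^{j+1}\}$ and $\Lambda_j=\sum_{i\in I_j}\lambda_i$. Let $\bar g_j,\bar d_j,\bar v_j$ be the averages of $g_i,d_i,v_i$ over $I_j$ with weights $\lambda_i/\Lambda_j$. Let $W_j$ be the corresponding average of $\|v_i-\bar v_j\|^2$. We have $\bar g_j+\bar d_j\in\cC$. By (\ref{rec}) and (\ref{sumd}),
\begin{equation}\label{avg}
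\|Q\bar g_j\|\le2s/\Lambda_j,\qquad \|\bar d_j\|^2\le2\|\bar d_j\|_1\le BD^2/\Lambda_j.
\end{equation}

Fix $1\le j\le J$, $i_0\in I_{j-1}$ and $i_1\in I_j$. In this paragraph and the next, sums run over $i_0<i\le i_1$. Put $\Lambda=\Lambda_{j-1}$ and $y=\sum\lambda_ie_i$. Since $\Lambda_j\le2\Lambda$, we have $\|y\|\le3\Lambda s$. Also $Py=-\sum\lambda_i^2(v_i-v_{i-1})$, and $\|v_i-g^*\|\le2D/\lambda$ for $i_0\le i\le i_1$. Summation by parts gives $\|Py\|\le4\lambda D\le CD$. By (\ref{mono}) and (\ref{sumd}),
\[
f(y)\le\sum\lambda_i\ip{e_i,g_i-g^*}+\ip{Py,g^*}\le CD.
\]
Apply Lemma \ref{geo}(b) to $y$, with $3\Lambda s$ in place of $s$. Since $\Lambda\eta\le B$, it gives $y=y^{(1)}+y^{(2)}$ with
\[
\|y^{(1)}\|_\infty\le3M\Lambda s,\qquad
\|y^{(2)}\|^2\le C\Lambda sD+C\Lambda^2s^2\eta^2\le C\Lambda sD.
\]

Now $\bar v_{j-1}=(\bar g_{j-1}+\bar d_{j-1})-\bar d_{j-1}-Q\bar g_{j-1}$. So (\ref{mono}), (\ref{avg}) and $MD\le1$ give
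\[
\sum\lambda_i\ip{e_i,g_i-\bar v_{j-1}}\ge\ip{y,\bar d_{j-1}+Q\bar g_{j-1}}
\ge-C\big(MsD^2+\sqrt{sD^3}+s^2\big)\ge-C\sqrt{sD^3}.
\]
Sum (\ref{energy}) with $v=\bar v_{j-1}$, and use $\|q_{i_0}\|\le s$. We obtain
\[
\lambda^2\|v_{i_1}-\bar v_{j-1}\|^2\le\lambda^2\|v_{i_0}-\bar v_{j-1}\|^2+\omega^2,\qquad
\omega^2=C\big(\sqrt{sD^3}+\eta2^J\big).
\]

Averaging over $i_0$ and $i_1$ with the above weights gives
\[
\lambda^2W_j+\lambda^2\|\bar v_j-\bar v_{j-1}\|^2\le\lambda^2W_{j-1}+\omega^2.
\]
Since $W_0=0$, summation over $j$ and the Cauchy--Schwarz inequality yield $\lambda\|\bar v_J-\bar v_0\|\le J\omega$.

It remains to treat the first and last blocks. We have $\bar v_0=v_{t+1}$, so $\lambda\|\bar v_0-v_t\|\le2s\le D/2$ by (\ref{rec}). By (\ref{dualbig}), $\Lambda_J\ge2^{J-3}D$. Hence (\ref{avg}) gives $\|Q\bar g_J\|+\|\bar d_J\|\le C2^{-J/2}$. Lemma \ref{geo}(c), applied to $\bar g_J+\bar d_J$, now shows that
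\[
\lambda\|\bar v_J-g^*\|\le C(2^{-J/8}+\varepsilon^{1/4})\le CL^{-6}\le D/8.
\]
With (\ref{dualbig}), these three bounds give $J\omega\ge D/8$. As $\eta\to0$, the term $\eta2^J$ is negligible compared with $L^{-10}/J^2\le D^2/J^2$. Therefore $\sqrt{sD^3}\ge cD^2/J^2$, which is the claim.
\end{IEEEproof}

\begin{thm}\label{thm2}
Assume (A1) and (A2), and let all nonzero entries of $x^o$ have modulus at least $1/B$. There is $r_0=r_0(\delta,B)>1$ such that, if $1<r<r_0$ and
\[
0<\rho_T-\rho\le\eta/L^5,
\]
then w.h.p.\ $x^o$ is the unique solution of (BP), but the limit of rONE-L1 satisfies $\|x^f-x^o\|>L^{-5}$.
\end{thm}

\begin{IEEEproof}
Suppose that $\|e^f\|\le L^{-5}$. By Lemma \ref{geo}(b), $h=h^{(1)}+h^{(2)}$ with $\|h^{(1)}\|_\infty\le M$ and $\|h^{(2)}\|^2\le C(\varepsilon+\eta^2)$. Therefore
\[
|\ip{d_j,h}|\le M\|d_j\|_1+\|d_j\|^2+\|h^{(2)}\|^2\le(M+2)\|d_j\|_1+C(\varepsilon+\eta^2).
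\]
Insert this in (\ref{back}). Using (\ref{sumd}), $\varepsilon\le C\eta/L^5$ and $\sum_{j>t}\lambda_j\le B/\eta$, we get
\begin{equation}\label{hsmall}
\ip{e_t,h}\le C\big(L^{-5}+\sqrt L\,D_t^2\big)\qquad(t\ge1).
\end{equation}

Let $t_0$ be the first $t\ge t_*$ with $D_t\le L^{-0.55}$. Let $t_1$ be the first $t\ge t_0$ with $D_t\le L^{-4.9}$. By (\ref{tail}), both exist and $t_1\le CL/\eta$. For small $\eta$ we thus have $t_1+2^{J+1}\le\eta^{-3/2}$, and also $L^{-0.55}\le1/M$.

We first show that $t_1-t_0$ is small. For $t_0\le t<t_1$, combine Lemma \ref{drift} with (\ref{align}) and (\ref{hsmall}). Since $D_i$ and $\Delta_i$ are nonincreasing,
\[
cD_t/J^4\le C\big(L^{-5}+\sqrt L\,D_t^2+\Delta_t\big)\le C\big(L^{-0.05}D_t+\Delta_t\big).
\]
As $J=O(\ln L)$, this gives $\Delta_t\ge cD_t/J^4$ for small $\eta$. From $D_t^2+\Delta_t^2\le D_{t-1}^2$ we get $(1+cJ^{-8})D_t^2\le D_{t-1}^2$. Consequently
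\[
t_1-t_0\le CJ^9.
\]

Next we show that such a rapid decrease can only occur early. The number $D_t$ is the norm of the pair $(q_t,\lambda_t(v_t-g^*))$. By (\ref{rec}) and Lemma \ref{iter},
\[
D_{t-1}-D_t\le\Delta_t+2\eta\lambda_t\le C(t^{-1/2}+\eta).
\]
If $t_0>t_*$, it follows that
\[
\tfrac12L^{-0.55}\le D_{t_0-1}-D_{t_1}\le CJ^9(t_0^{-1/2}+\eta),
\]
and so $t_0\le CJ^{18}L^{1.1}$. This bound also holds if $t_0=t_*$.

For small $\eta$ we conclude that $t_1<T:=\lceil L^{1.2}\rceil$. Then $\lambda_{t_1}\ge1/(2B)$, and
\[
\dist(v_{t_1},\cC)+\varepsilon\le D_{t_1}/\lambda_{t_1}+\varepsilon\le CL^{-4.9}.
\]
Lemma \ref{query} bounds the left side below by $cT^{-4}\ge cL^{-4.8}$. This is a contradiction for small $\eta$.
\end{IEEEproof}

\subsection{Comparison With a Sufficient Condition}

The following statement is included to show that Theorem \ref{thm2} is nearly tight. Its proof is a sharpness argument of the kind used in \cite{Goffin,RBA}.

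\begin{thm}\label{thm3}
Assume (A1) and (A2). There is $C=C(\delta,B)$ such that, if $\rho_T/2\le\rho\le\rho_T-C\eta$, then w.h.p.\ $\|x_t-x^o\|\le C\lambda_t$ for all $t\ge1$. In particular, $x^f=x^o$.
\end{thm}

\begin{IEEEproof}
By (\ref{mono}) and Lemma \ref{geo}(a),
\[
\ip{e_t,g_t-g^*}\ge f(e_t)-\ip{e_t,g^*}\ge c\varepsilon\|(e_t)_{K^c}\|_1\ge c\varepsilon\|q_t\|-C\varepsilon\Delta_t.
\]
Insert this in (\ref{energy}) and complete the square in $\Delta_t$. Since $\varepsilon\le1$,
\[
D_{t-1}^2\ge D_t^2+c_1\varepsilon\lambda_t\big(\|q_t\|-C_1\lambda_t\big).
\]
Choose $C_2\ge2C_1+4$ with $D_0\le C_2\lambda_0$. Suppose that $t$ is the first index with $D_t>C_2\lambda_t$. Then $\|q_t\|\ge(C_2-2)\lambda_t$, and the last inequality gives $r^2C_2^2\ge C_2^2+c_1\varepsilon C_2/2$. This is impossible if $\varepsilon>6C_2\eta/c_1$, which follows from (\ref{eps}) when $C$ is large. Hence $D_t\le C_2\lambda_t$ and $\|e_t\|\le(C_2+2)\lambda_t$ for all $t\ge1$.
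\end{IEEEproof}

\begin{rem}
Take $\pm1$ amplitudes and the default initialization, and let $\theta=\rho_T-\rho>0$ be small. By Theorems \ref{thm2} and \ref{thm3}, rONE-L1 succeeds w.h.p.\ if $r-1\le c\theta$ and fails w.h.p.\ if $\theta\ln^5(1/\theta)\le r-1<r_0-1$. Among factors below $r_0$, the largest admissible value of $r-1$ is therefore $\theta^{1+o(1)}$ as $\theta\to0$.
\end{rem}

\section{Conclusion}\label{sec4}

For uniformly random matrices with orthonormal rows and under (A1) and (A2), no sufficiently small fixed growth factor lets rONE-L1 attain the phase transition of basis pursuit. When the amplitudes are bounded away from zero, the failure strip next to the curve has width linear in $r-1$, up to a logarithmic factor. This quantifies the tradeoff between speed and precision described informally in \cite{YZDL}.

The constant $r_0$ has not been evaluated, so the theorems do not decide the particular value of $r$ recommended in \cite{YZDL}. They also do not cover partial-DCT matrices. A narrow asymptotic gap is compatible with the agreement observed there at finite $N$. For Gaussian amplitudes, the exponent of the gap is only located between $1$ and $5$.

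\begin{thebibliography}{99}
\bibitem{DT} D.~Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, pp.~1--53, 2009.
\bibitem{Stojnic} M.~Stojnic, ``Various thresholds for $\ell_1$-optimization in compressed sensing,'' arXiv:0907.3666, 2009.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy, and J.~Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, pp.~224--294, 2014.
\bibitem{MD} A.~Maleki and D.~Donoho, ``Optimally tuned iterative reconstruction algorithms for compressed sensing,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, pp.~330--341, 2010.
\bibitem{YZDL} Z.~Yang, C.~Zhang, J.~Deng, and W.~Lu, ``Orthonormal expansion $\ell_1$-minimization algorithms for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, 2011, arXiv:1108.5037.
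\bibitem{LCM} Z.~Lin, M.~Chen, and Y.~Ma, ``The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices,'' arXiv:1009.5055.
\bibitem{DZ} L.~Demanet and X.~Zhang, ``Eventual linear convergence of the Douglas--Rachford iteration for basis pursuit,'' arXiv:1301.0542.
\bibitem{Goffin} J.-L.~Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol.~13, pp.~329--347, 1977.
\bibitem{RBA} V.~Roulet, N.~Boumal, and A.~d'Aspremont, ``Computational complexity versus statistical performance on sparse recovery problems,'' arXiv:1506.03295.
\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' arXiv:2105.12715.
\bibitem{Gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1317, pp.~84--106, 1988.
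\bibitem{MM} L.~Miolane and A.~Montanari, ``The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~764--785, 2011.
\bibitem{Takeuchi} K.~Takeuchi, ``A unified framework of state evolution for message-passing algorithms,'' arXiv:1901.03041.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Proc. Conf. Learning Theory}, 2020.
\bibitem{HY} B.~He and X.~Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer. Math.}, vol.~130, pp.~567--577, 2015.
\end{thebibliography}

\end{document}
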